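# Geometric Resampling Without Resampling: Combinatorial Semi-Bandits With One Oracle Call per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric Resampling replaces an unknown importance weight by the number of extra draws needed to see a component again. We ask whether the actions that the learner is going to play anyway can stand in for these draws. They come from the wrong distributions, and substituting them directly leads to almost linear regret. We show that the substitution becomes valid if observations fade as fast as the learner's probabilities can fall. The resulting loss estimate is the last observed loss times a discount. It lies in $[0,1]$ and requires neither probabilities nor extra samples. With it, Follow-the-Perturbed-Leader (FPL) keeps the semi-bandit guarantees of Geometric Resampling, in expectation and with high probability, while calling the optimization oracle once per round instead of $d$ times. A variant with a random temperature also has logarithmic regret on stochastic losses, for every action set. Such best-of-both-worlds guarantees were known for FPL only on matroids, and only with resampling. Finally, the estimate turns any stable full-information forecaster into a semi-bandit algorithm.

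**Keywords:** online learning, semi-bandit feedback, follow the perturbed leader, geometric resampling, best of both worlds

## 1. Introduction

Algorithms for adversarial bandit problems usually divide each observed loss by the probability of observing it. Neu and Bartók (2016) showed that this probability need not be known. Their Geometric Resampling (GR) method redraws the learner's action until the observed component reappears, and uses the number of draws as the weight. This made FPL usable under semi-bandit feedback. However, each redraw solves an optimization problem whose answer is never played, and the redraws dominate the running time.

Meanwhile, the learner draws a fresh action in every round. *Can its own future actions serve as the resamples?* The difficulty is that they depend on the very loss being weighted: after a bad observation, the learner waits longer before looking again. In this paper we show that a simple discount corrects this effect, so that resampling can be dropped altogether.

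### 1.1 Combinatorial Semi-Bandits

Let $\mathcal S\subseteq\{0,1\}^d$ be an action set with $\|v\|_1\le m$ for all $v\in\mathcal S$, where $1\le m\le d$. The learner has an oracle that returns $\arg\min_{v\in\mathcal S}v^\top c$ for any $c\in\mathbb R^d$. In round $t$, the environment picks $\ell_t\in[0,1]^d$, possibly depending on the past. The learner then draws $V_t\in\mathcal S$ using fresh randomness, loses $V_t^\top\ell_t$, and observes $\ell_{t,i}$ whenever $V_{t,i}=1$. We study
$$
R_T=\max_{v\in\mathcal S}\sum_{t=1}^T(V_t-v)^\top\ell_t,\qquad
\widehat R_T(v)=\mathbb E\sum_{t=1}^T(V_t-v)^\top\ell_t,\qquad
\widehat R_T=\max_{v\in\mathcal S}\widehat R_T(v).
$$

Let $\mathcal F_{t-1}$ contain everything determined before the learner's draws in round $t$, including $\ell_t$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_{t-1}$, and set
$$
q_t=\mathbb E_t[V_t],\qquad L_t=\sum_{s\le t}\ell_s,\qquad \Lambda=1+\log(d/m).
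$$
For convenience, the game continues after round $T$ with zero losses.

### 1.2 Related Work

The minimax regret of this problem is of order $\sqrt{mdT}$ (Audibert, Bubeck and Lugosi, 2014). Zimmert, Luo and Wei (2019) attain it together with $O(md\log T/\Delta)$ regret, up to lower-order terms, on stochastic losses with gap $\Delta$. Both algorithms solve a convex program over the hull of $\mathcal S$ in every round.

FPL (Kalai and Vempala, 2005) needs only the oracle. With separate exploration rounds, it has regret of order $T^{2/3}$ (Awerbuch and Kleinberg, 2004). With GR, its regret is at most $3\sqrt2\,m\sqrt{d\Lambda T}$, at an expected cost of up to $d$ extra oracle calls per round (Neu and Bartók, 2016). Resampling has since been accelerated for multi-armed bandits (Chen, Lee and Honda, 2025) and for $m$-sets (Chen, Lee, Kim and Honda, 2026), using the structure of these action sets.

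Honda, Ito and Tsuchiya (2023) proved that FPL with perturbations of tail index 2 performs well in both adversarial and stochastic multi-armed bandits. The most general extension we know is to matroids, by Chen and Honda (2026), and it uses GR. We borrow the tail index from this line of work, and the self-bounding argument from Zimmert and Seldin (2021). The form of our self-bounding inequality follows Dann, Wei and Zimmert (2023). Their generic reduction uses importance weights, and would inherit the resampling cost of an FPL base learner.

Our estimate has two close ancestors. The first is Counting Asleep Times (Neu and Valko, 2014), which repeats the last observed loss of a component until it becomes available again. There the waiting time is generated by nature, with a fixed law. For the part of the observation probability that the learner controls, Neu and Valko use GR. The second is implicit exploration (Kocák, Neu, Valko and Munos, 2014), which can be implemented by stopping GR at an independent geometric time. On average, this has the effect of our discount. Our high-probability argument adapts that of Neu (2015) for implicit exploration.

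Favoring actions that have not been tried recently is an old heuristic (Sutton, 1990). Recent work on Markov decision processes handles unknown visitation probabilities by delaying the use of observations (Kulkarni, Nguyen, Chang and Dai, 2026) or by self-normalization (Levy, Rosenberg, Cohen and Mansour, 2026). In our problem, the unknown probabilities are those of the learner itself.

### 1.3 Our Results

We call our estimate Fading Memory (FM), and prove the following:

- FPL with FM has expected regret at most $2m\sqrt{d\Lambda T}+d$, with exactly one oracle call per round. On matroids the bound improves to $2\sqrt{md\Lambda T}+d$ (Theorem 1).
- Slightly faster fading gives high-probability bounds (Theorem 2).
- A tempered variant, still with one call per round, has $O(m\sqrt{d\Lambda T})$ adversarial regret and $O(m^2d\Lambda\log T/\Delta)$ stochastic regret on **every** action set (Theorem 3).
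- Without fading, the regret can be $\Omega(T/\log T)$ for every learning rate (Proposition 4).
- FM converts any stable full-information forecaster into a semi-bandit algorithm (Theorem 12).

| Algorithm | Action sets | Adversarial | Stochastic | Work per round |
|---|---|---|---|---|
| Zimmert et al. (2019) | all | $\sqrt{mdT}$ | $md\log T/\Delta$ | convex program |
| Neu and Bartók (2016) | all | $m\sqrt{d\Lambda T}$ | – | $d$ oracle calls |
| Chen and Honda (2026) | matroids | $\sqrt{mdT}$ | $\sum_i\log T/\Delta_i$ | $d$ oracle calls |
| **Theorem 1** | matroids | $\sqrt{md\Lambda T}$ | – | **1 oracle call** |
| **Theorem 3** | **all** | $m\sqrt{d\Lambda T}$ | $m^2d\Lambda\log T/\Delta$ | **1 oracle call** |

*Table 1: Leading terms of the upper bounds, without constants. Here $\Delta_i$ is the smallest gap of an action containing the suboptimal component $i$.*

## 2. Fading Memory

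GR estimates $\ell_{t,i}$ by $V_{t,i}\ell_{t,i}$ times the number of redraws until component $i$ reappears. With the learner's own actions as the redraws, this number becomes
$$
K_{t,i}=\inf\{k\ge1:\ V_{t+k,i}=1\}.
$$
It is unknown in round $t$, but the estimate can be paid in installments, by charging $\ell_{t,i}$ in every round until $i$ is played again. This amounts to repeating the last observed loss. If that loss was large, the probability of playing $i$ may decay so quickly that $K_{t,i}=\infty$.

We therefore discount the $k$th installment by $e^{-\gamma k}$.

> **Fading Memory with rate $\gamma$.** Start from $\hat\ell_0=0$. After round $t$, set for every $i$
> $$\hat\ell_{t,i}=e^{-\gamma}\bigl(V_{t,i}\,\ell_{t,i}+(1-V_{t,i})\,\hat\ell_{t-1,i}\bigr).\tag{1}$$

Writing $\widehat L_t=\sum_{s\le t}\hat\ell_s$ and grouping the installments by observation gives
$$
\widehat L_{T,i}\le\sum_{t=1}^T\ell_{t,i}V_{t,i}\sum_{k=1}^{K_{t,i}}e^{-\gamma k}.\tag{2}
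$$

Call a learner **$\gamma$-stable** if $q_{t+1,i}\ge e^{-\gamma}q_{t,i}$ always holds. This is a one-sided, componentwise form of the differential stability of Abernethy et al. (2019). For such a learner, the expected weight of $\ell_{t,i}$ in (2) is at most one. The reason is that $q_{t,i}e^{-\gamma k}\le q_{t+k,i}$, and the sum of the $q_{t+k,i}$ up to the next play of $i$ has expectation equal to the probability that this play ever happens. Thus FM underestimates the total loss of every fixed action in expectation.

## 3. Algorithms for Combinatorial Semi-Bandits

Our first algorithm, **FPL+FM**, draws $Z_t\in\mathbb R^d$ with independent standard exponential components, plays
$$
V_t=\arg\min_{v\in\mathcal S}v^\top\bigl(\eta\widehat L_{t-1}-Z_t\bigr),
$$
and updates its estimates by (1). Here and below, the minimizer is almost surely unique.

A common fading rate costs up to $\gamma d$ per round, which is too much for logarithmic regret. Our second algorithm therefore multiplies the whole perturbation by a heavy-tailed temperature, and lets each observation fade at a rate set by the temperature that produced it. Clearly bad components are played mostly at high temperatures, so their losses are remembered for a long time.

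> **FPL+FM.T.** For $t=1,2,\dots$:
>
> 1. Set $\eta_t=\min\bigl\{1/(3m),\sqrt{\Lambda/(dt)}\bigr\}$.
> 2. Independently draw standard exponentials $Z_{t,0},\dots,Z_{t,d}$, a uniform index $I_t\in\{1,\dots,d\}$, and a temperature $\theta_t\ge1$ with $\mathbb P[\theta_t>r]=r^{-2}$ for $r\ge1$. With $Z_t=(Z_{t,1},\dots,Z_{t,d})$, let
> $$\xi_t=Z_t-\frac{Z_{t,0}}m\mathbf 1+16m\Lambda\,e_{I_t},\qquad \gamma_t=\frac{3m\eta_t}{\theta_t}.$$
> 3. Play $V_t=\arg\min_{v\in\mathcal S}v^\top\bigl(\eta_t\widehat L_{t-1}-\theta_t\xi_t\bigr)$.
> 4. For each $i$, let $s\le t$ be the last round with $V_{s,i}=1$, and set
> $$\hat\ell_{t,i}=\begin{cases}\ell_{t,i}&\text{if }s=t,\\ \ell_{s,i}\,e^{-\gamma_s(t-s+1)}&\text{if }s<t,\\ 0&\text{if there is no such round.}\end{cases}\tag{3}$$

The shift along $\mathbf 1$ matters only when actions have different sizes. The spike at $I_t$ gives each component a guaranteed chance of being played. Fresh observations are left undiscounted in (3), so nothing is forgotten about a component that is played in every round.

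### 3.1 Performance Guarantees

Let $\kappa=1$ if $\mathcal S$ is the set of bases of a matroid, and $\kappa=m$ otherwise.

**Theorem 1.** *FPL+FM with $\gamma=\kappa\eta$ satisfies*
$$
\widehat R_T\le\frac{m\Lambda}\eta+\kappa\eta dT+d.
$$
*For $\eta=\sqrt{m\Lambda/(\kappa dT)}$, this gives $\widehat R_T\le2\sqrt{\kappa md\Lambda T}+d$.*

**Theorem 2.** *Run FPL+FM with $\eta=\sqrt{m\Lambda/(\kappa dT)}$ and $\gamma=\kappa\eta+\sqrt{m/(dT)}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
R_T\le2\sqrt{\kappa md\Lambda T}+\sqrt{mdT}\Bigl(1+\log\frac{2d}\delta\Bigr)+m\sqrt{\frac T2\log\frac2\delta}+d.
$$

**Theorem 3.** *For every action set, every environment, every $T\ge2$ and every $v\in\mathcal S$, FPL+FM.T satisfies*
$$
\widehat R_T(v)\le220\,m\sqrt{d\Lambda}\sum_{t=1}^T\sqrt{\frac{\mathbb P[V_t\ne v]}t}+156m^2\Lambda+d.\tag{4}
$$
*In particular, $\widehat R_T=O(m\sqrt{d\Lambda T})$. Suppose moreover that some $v^*\in\mathcal S$, $\Delta\in(0,m]$ and $C\ge0$ satisfy*
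$$
\widehat R_T(v^*)\ge\Delta\sum_{t=1}^T\mathbb P[V_t\ne v^*]-C.\tag{5}
$$
*Then*
$$
\widehat R_T(v^*)=O\left(\frac{m^2d\Lambda\log T}\Delta+\sqrt{\frac{C\,m^2d\Lambda\log T}\Delta}\right).
$$

Condition (5) holds with $C=0$ if the losses are i.i.d. and the mean loss of every other action exceeds that of $v^*$ by at least $\Delta$. Positive values of $C$ allow adversarial corruption of such losses. The algorithm knows none of $T$, $\Delta$ and $C$. We have not optimized the constants in (4).

Fading cannot be omitted, as we prove in Appendix A.

**Proposition 4.** *Let $\mathcal S=\{e_1,e_2\}$ and let $T$ be a multiple of 8. For every $\eta>0$, there is a fixed loss sequence on which FPL+FM with $\gamma=0$ has $\widehat R_T=\Omega(T/\log T)$, with a constant independent of $\eta$.*

### 3.2 Running Time

Both algorithms make exactly one oracle call and $O(d)$ further operations in every round, and they store $O(d)$ numbers. These are the costs of FPL under full information. They hold in the worst case, with no averaging over rounds or random draws.

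## 4. Analysis

Section 4.1 studies the estimates for an arbitrary learner, and Section 4.2 studies FPL for arbitrary estimates. Sections 4.3 and 4.4 combine the two.

### 4.1 Properties of Fading Memory

In the proofs of this section we fix a component $i$ and drop its index. The first lemma allows a random fading rate, as Theorem 3 requires. Expectations conditioned on null events are read as zero.

**Lemma 5.** *Fix $t$ and $i$. Let $\Gamma\ge0$ be bounded and $\mathcal F_t$-measurable, and let $g(k)=\mathbb E_t[V_{t,i}e^{-k\Gamma}]$. Suppose that $q_{t+k,i}\ge g(k)$ almost surely for all $k\ge1$. Then*
$$
\text{(a)}\quad\mathbb E_t\Bigl[V_{t,i}\sum_{k=1}^{K_{t,i}}e^{-k\Gamma}\Bigr]\le1,\qquad\qquad
\text{(b)}\quad\mathbb E_t\Bigl[V_{t,i}\,\Gamma\sum_{k=1}^{K_{t,i}}e^{-k\Gamma}\Bigr]\le\mathbb E_t[\Gamma\mid V_{t,i}=1].
$$
*If also $1-q_{t+1,i}\le b$ almost surely for an $\mathcal F_{t-1}$-measurable $b$, then*
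$$
\text{(c)}\quad\mathbb E_t\Bigl[V_{t,i}\sum_{k=2}^{K_{t,i}}e^{-k\Gamma}\Bigr]\le b.
$$

*Proof.* Conditioning successively on rounds $t+1,\dots,t+k-1$ gives
$$
\mathbb P[K_t\ge k\mid\mathcal F_t]\le P_k:=\prod_{j=1}^{k-1}(1-g(j)).
$$
Although $K_t$ may depend on $V_t$ and $\Gamma$, the bound $P_k$ is $\mathcal F_{t-1}$-measurable. The left side of (a) is therefore at most
$$
\sum_{k\ge1}g(k)P_k=\sum_{k\ge1}(P_k-P_{k+1})\le1.
$$

Likewise, the left side of (b) is at most $\sum_k\mathbb E_t[V_t\Gamma e^{-k\Gamma}]P_k$. Since $e^{-k\Gamma}$ is a decreasing function of $\Gamma$, the two have nonpositive covariance given $\mathcal F_{t-1}$ and $V_t=1$. Hence $\mathbb E_t[V_t\Gamma e^{-k\Gamma}]\le\mathbb E_t[\Gamma\mid V_t=1]\,g(k)$, and (b) follows.

For (c), use $\mathbb P[K_t\ge k\mid\mathcal F_t]\le b\prod_{j=2}^{k-1}(1-g(j))$ for $k\ge2$, and telescope from $k=2$. ∎

The next lemma compares the learner's true loss with the estimates it held *before* acting.

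**Lemma 6.** *For any learner, the estimates (1) satisfy*
$$
\sum_{t=1}^TV_t^\top\ell_t\le\sum_{t=1}^TV_t^\top\hat\ell_{t-1}+\gamma dT+d.
$$
*If the learner is $\gamma$-stable, then also $\mathbb E\widehat L_{T,i}\le\mathbb EL_{T,i}$ for every $i$.*

*Proof.* Rearranging (1) gives
$$
V_t\ell_t=V_t\hat\ell_{t-1}+(e^\gamma-1)\hat\ell_t+(\hat\ell_t-\hat\ell_{t-1}).
$$
As $0\le\hat\ell_t\le e^{-\gamma}$, the middle term is at most $1-e^{-\gamma}\le\gamma$. The last terms sum to $\hat\ell_T\le1$. Summing over rounds and components proves the first claim. The second follows from (2) and Lemma 5(a) with $\Gamma=\gamma$, because $g(k)=e^{-k\gamma}q_t\le q_{t+k}$. ∎

Fading faster than stability requires gives a tail bound.

**Lemma 7.** *Let the learner be $\gamma_0$-stable, and use (1) with $\gamma=\gamma_0+\beta$, where $\beta>0$. Then $\mathbb E\exp\bigl(\beta(\widehat L_{T,i}-L_{T,i})\bigr)\le1$ for every $i$.*

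*Proof.* Let $x_t=V_t\ell_t+(1-V_t)\hat\ell_{t-1}$, so that $\hat\ell_t=e^{-\gamma}x_t$. Define
$$
\Phi_t=1+\beta\hat\ell_t\,\frac{1-q_{t+1}}{q_{t+1}},\qquad M_t=e^{\beta(\widehat L_t-L_t)}\,\Phi_t.
$$
If $q_t=0$, stability implies that the component has almost surely not been played by the end of round $t$. We read the resulting ratios $0/0$ as zero.

We use $e^u\le1+ue^u$, then $\hat\ell_te^{\beta\hat\ell_t}\le e^{-\gamma_0}x_t$ and stability:
$$
e^{\beta\hat\ell_t}\Phi_t\le1+\frac{\beta\hat\ell_te^{\beta\hat\ell_t}}{q_{t+1}}\le1+\frac{\beta x_t}{q_t}.
$$
Taking $\mathbb E_t$ bounds the right side by $\beta\ell_t+\Phi_{t-1}$. This is at most $e^{\beta\ell_t}\Phi_{t-1}$, since $\Phi_{t-1}\ge1$. Thus $\mathbb E_tM_t\le M_{t-1}$. The claim follows from $M_0=1$ and $\Phi_T\ge1$. ∎

### 4.2 General Tools for Analyzing FPL

The first part of the next lemma is the sparse-loss argument of Neu and Bartók (2016).

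**Lemma 8.** *Let $Z$ have independent standard exponential components, and let $U(y)=\arg\min_{v\in\mathcal S}v^\top(y-Z)$. For all $y\in\mathbb R^d$, $x\in[0,\varepsilon]^d$, $u\in\mathcal S$ and $i$,*
$$
\mathbb P[U(y+x)=u]\ge e^{-m\varepsilon}\,\mathbb P[U(y)=u],\qquad
\mathbb E\,U_i(y+x)\ge e^{-\kappa\varepsilon}\,\mathbb E\,U_i(y).
$$

*Proof.* Translating a subset of $\mathbb R_+^d$ by a vector $c\ge0$ multiplies its probability by $e^{-\|c\|_1}$. Take $c_j=u_jx_j$. Replacing $(y,Z)$ by $(y+x,Z+c)$ leaves the value of $u$ unchanged and does not decrease the value of any other action. So if $u$ was the minimizer, it remains the minimizer. Since $\|c\|_1\le m\varepsilon$, this proves the first inequality. Summing over the actions containing $i$ proves the second for $\kappa=m$.

For a matroid, the weights are almost surely distinct, and $i$ belongs to the minimum-weight basis exactly when the lighter elements do not span it. Take $c=x_ie_i$. The weight of $i$ is unchanged and the set of lighter elements can only shrink. So $i$ remains in the basis, and $\|c\|_1\le\varepsilon$. ∎

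The vector $\hat\ell_{t-1}$ is known when $V_t$ is chosen. The sum in Lemma 6 is therefore the loss of a forecaster that sees one step ahead, and its analysis involves no variance term.

**Lemma 9.** *Let $V_t=\arg\min_{v\in\mathcal S}v^\top(\eta_t\widehat L_{t-1}-\zeta_t)$, where the $\zeta_t$ are fresh i.i.d. integrable vectors with a density. With the convention $1/\eta_0=0$, every $v\in\mathcal S$ satisfies*
$$
\sum_{t=1}^T(q_t-v)^\top\hat\ell_{t-1}\le\sum_{t=1}^T\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr)\mathbb E_t\bigl[(V_t-v)^\top\zeta_t\bigr].
$$

*Proof.* The be-the-leader lemma (Cesa-Bianchi and Lugosi, 2006, Lemma 3.1) states that if $U_t$ minimizes $u^\top(c_1+\dots+c_t)$ over $\mathcal S$ for each $t$, then $\sum_t(U_t-v)^\top c_t\le0$. Apply it to
$$
c_t=\hat\ell_{t-1}-(1/\eta_t-1/\eta_{t-1})\zeta,
$$
where $\zeta$ is a copy of $\zeta_1$ independent of the game, and integrate over $\zeta$ alone. Under this integration, $(U_t,\zeta)$ has the law of $(V_t,\zeta_t)$ given $\mathcal F_{t-1}$. ∎

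### 4.3 Proofs of Theorems 1 and 2

The estimates lie in $[0,1]^d$, so FPL+FM is $\kappa\eta$-stable by Lemma 8. In Lemma 9 only the term $t=1$ is nonzero, and it is at most $m\Lambda/\eta$ by Lemma 13 in the appendix. Combining this with Lemma 6 and $\widehat L_{T-1}\le\widehat L_T$ gives, for all $v$ simultaneously,
$$
\sum_{t=1}^T(V_t-v)^\top\ell_t\le\frac{m\Lambda}\eta+\gamma dT+d+v^\top(\widehat L_T-L_T)+\sum_{t=1}^T(V_t-q_t)^\top\hat\ell_{t-1}.\tag{6}
$$
The last sum has mean zero. For $\gamma=\kappa\eta$, the term before it has nonpositive mean by Lemma 6. This proves Theorem 1.

For Theorem 2, let $\beta=\sqrt{m/(dT)}$. By Lemma 7, Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\widehat L_{T,i}-L_{T,i}\le\log(2d/\delta)/\beta$ for all $i$. Since $V_t^\top\hat\ell_{t-1}\in[0,m]$, the Hoeffding–Azuma inequality bounds the last sum in (6) by $m\sqrt{(T/2)\log(2/\delta)}$ with probability at least $1-\delta/2$. Substituting both bounds into (6), with $\beta dT=m/\beta=\sqrt{mdT}$, completes the proof. ∎

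### 4.4 Proof of Theorem 3

Fix $v\in\mathcal S$ and define
$$
p_t=\mathbb P_t[V_t\ne v],\qquad a_t=\sqrt{d\Lambda/t},\qquad y_t=\eta_t\widehat L_{t-1},\qquad w=8m\Lambda.
$$
Note that $m\eta_t\le d\eta_t\le a_t$ and $0<\gamma_t\le1$, and that the spike has height $2w$. Let $W_t$ be $Z_{t,0}$ plus the sum of the $m$ largest components of $Z_t$. For all $u,u'\in\mathcal S$,
$$
\bigl|(u-u')^\top\xi_t-2w(u_{I_t}-u'_{I_t})\bigr|\le W_t.\tag{7}
$$
Lemma 13 shows that
$$
\mathbb P[W_t\le w]\ge\frac12,\qquad\mathbb E\bigl[W_t^3\,\mathbb 1\{W_t>w\}\bigr]\le\frac{w^3}{ed}.\tag{8}
$$

We first check that the random fading rates are fast enough.

**Lemma 10.** *For all $t$ and $i$, the hypotheses of Lemma 5 hold with $\Gamma=\gamma_t$ and $b=(1+6a_t)(1-q_{t,i})$.*

*Proof.* Let $\pi(y,u)$ be the probability that $u$ is the minimizing action for the cost vector $y-\xi_1$. Suppose that $\|y-y'\|_\infty\le\varepsilon$. Replacing $y$ by $y-\varepsilon\mathbf 1$ is undone by adding $m\varepsilon$ to $Z_{1,0}$, so $\pi(y-\varepsilon\mathbf 1,u)\ge e^{-m\varepsilon}\pi(y,u)$. Next, $y'-(y-\varepsilon\mathbf 1)\in[0,2\varepsilon]^d$. Applying Lemma 8 conditionally on $Z_{1,0}$ and $I_1$ gives
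$$
\pi(y',u)\ge e^{-3m\varepsilon}\pi(y,u).\tag{9}
$$

Now write
$$
y_{t+1}-y_t=\eta_{t+1}\hat\ell_t-(\eta_t-\eta_{t+1})\widehat L_{t-1}.
$$
Both vectors on the right lie in $[0,\eta_t]^d$, because $\eta_t\ge\eta_{t+1}\ge\eta_t\,t/(t+1)$ and $\widehat L_{t-1}\in[0,t]^d$. Hence $\|y_{t+k}-y_t\|_\infty\le k\eta_t$.

Given $\mathcal F_{t-1}$ and $\theta_t=r$, the law of $V_t$ is $\pi(y_t/r,\cdot)$. By (9),
$$
\pi(y_{t+k}/r,u)\ge e^{-3mk\eta_t/r}\,\pi(y_t/r,u).
$$
Summing over the actions containing $i$ and integrating over $r$ gives $q_{t+k,i}\ge\mathbb E_t[V_{t,i}e^{-k\gamma_t}]$.

Finally, apply (9) in the other direction with $k=1$, and sum over the actions not containing $i$. Since $r\ge1$ and $3m\eta_t\le1$,
$$
1-q_{t+1,i}\le e^{3m\eta_t}(1-q_{t,i})\le(1+6a_t)(1-q_{t,i}).\qquad∎
$$

The next lemma is the source of the logarithmic bound. If the learner usually plays $v$, then components outside $v$ are observed mainly at high temperatures.

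**Lemma 11.** *For all $t$,*
$$
\sum_{i:\,v_i=0}\mathbb E_t\bigl[1/\theta_t\bigm|V_{t,i}=1\bigr]\le25\,d\sqrt{p_t}.
$$

*Proof.* Condition on $\mathcal F_{t-1}$ and drop the index $t$. Components that belong to no action contribute zero. For any other $i$ with $v_i=0$, define
$$
G=\min_{u\in\mathcal S:\,u_i=1}u^\top y-\min_{u\in\mathcal S}u^\top y,\qquad z=\max\{1,G/w\},\qquad\rho_i=\mathbb P[I=i,\ V_i=1].
$$

Suppose that $I=i$, $W\le w$ and $\theta>z$. Let $u$ attain the first minimum in $G$. By (7), every action $u'$ with $u'_i=0$ satisfies
$$
(u-u')^\top(y-\theta\xi)\le G-\theta w<0,
$$
so $V_i=1$. By independence and (8),
$$
q_i\ge\rho_i\ge\frac1{2dz^2}.\tag{10}
$$

We claim that $\mathbb E[V_i/\theta]\le17q_i/z$. This is clear if $z=1$, so let $z=G/w>1$. If $V_i=1$, comparing $V$ with the unperturbed minimizer and using (7) gives $G\le\theta(W+2w)$.

When $W\le w$, this implies $1/\theta\le3/z$, so this case contributes at most $3q_i/z$. When $W>w$, it implies $\theta\ge G/(3W)$. For every $c>0$ we have $\mathbb E[\theta^{-1}\mathbb 1\{\theta\ge c\}]\le\frac23c^{-3}$. By (8) and (10), the second case therefore contributes at most
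$$
\frac{18\,\mathbb E[W^3\mathbb 1\{W>w\}]}{G^3}\le\frac{18}{edz^3}\le\frac{14q_i}z.
$$
This proves the claim.

Using (10) again, $\mathbb E[1/\theta\mid V_i=1]\le17\sqrt{2d\rho_i}\le25\sqrt{d\rho_i}$. The events defining the $\rho_i$ are disjoint and each implies $V\ne v$. Hence $\sum_i\rho_i\le p$, and the Cauchy–Schwarz inequality completes the proof. ∎

We can now bound the regret. Let
$$
f_{t,i}=(1-V_{t,i})(\hat\ell_{t-1,i}-\hat\ell_{t,i})\ge0
$$
be the amount forgotten about component $i$ in round $t$. By (3),
$$
V_{t,i}\ell_{t,i}=V_{t,i}\hat\ell_{t-1,i}+f_{t,i}+\hat\ell_{t,i}-\hat\ell_{t-1,i}.
$$
Summing and taking expectations gives
$$
\widehat R_T(v)\le d+\mathbb E\Bigl[\sum_t(q_t-v)^\top\hat\ell_{t-1}+v^\top(\widehat L_T-L_T)+\sum_{i:v_i=0}\sum_tf_{t,i}+\sum_{i:v_i=1}\sum_tf_{t,i}\Bigr],\tag{11}
$$
where $t$ runs from $1$ to $T$. We bound the four terms in order.

*The perturbation.* By (7), $(V_t-v)^\top\theta_t\xi_t\le X\,\mathbb 1\{V_t\ne v\}$, where $X=\theta_t(W_t+2w)$. By (8), $\mathbb EW_t^2\le(1+1/e)w^2$, so $c:=\bigl(\mathbb E(W_t+2w)^2\bigr)^{1/2}\le26m\Lambda$. The tail of $\theta_t$ gives $\mathbb P_t[X>x]\le c^2/x^2$. Hence
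$$
\mathbb E_t\bigl[X\,\mathbb 1\{V_t\ne v\}\bigr]\le\int_0^\infty\min\{p_t,c^2/x^2\}\,dx=2c\sqrt{p_t}\le52m\Lambda\sqrt{p_t}.
$$
We have $1/\eta_1\le3m+a_1/\Lambda$, and $0\le1/\eta_t-1/\eta_{t-1}\le a_t/\Lambda$ for $t\ge2$. By Lemma 9, the first term of (11) is at most
$$
156m^2\Lambda+52m\sum_ta_t\sqrt{p_t}.
$$

*The bias at $v$.* Grouping (3) by observation gives
$$
\widehat L_{T,i}\le\sum_t\ell_{t,i}V_{t,i}\Bigl(1+\sum_{k=2}^{K_{t,i}}e^{-k\gamma_t}\Bigr).
$$
By Lemmas 5(c) and 10, the $t$th summand has conditional expectation at most
$$
\ell_{t,i}\bigl(q_{t,i}+(1+6a_t)(1-q_{t,i})\bigr)\le\ell_{t,i}+6a_t(1-q_{t,i}).
$$
If $v_i=1$, then $1-q_{t,i}\le p_t$. The second term of (11) thus has expectation at most $6m\sum_ta_t\,\mathbb Ep_t$.

*Forgetting outside $v$.* The total amount forgotten from an observation of $i$ made in round $t$ is at most
$$
1-e^{-\gamma_tK_{t,i}}=(e^{\gamma_t}-1)\sum_{k=1}^{K_{t,i}}e^{-k\gamma_t}\le2\gamma_t\sum_{k=1}^{K_{t,i}}e^{-k\gamma_t}.
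$$
By Lemmas 5(b), 10 and 11, the third term of (11) has expectation at most
$$
\sum_t6m\eta_t\cdot25d\,\mathbb E\sqrt{p_t}\le150m\sum_ta_t\,\mathbb E\sqrt{p_t}.
$$

*Forgetting inside $v$.* If $f_{t,i}>0$, then $V_{t,i}=0$ and $i$ was last played in some round $s<t$. There are two cases.

- If $s\ge t/2$, then $f_{t,i}\le2\gamma_s\le6a_s\le9a_t$.
- If $s<t/2$, then $t-s\ge2$, and $f_{t,i}\le\gamma_se^{-\gamma_s(t-s)}\le\frac1{e(t-s)}\le\frac1t\le a_t$.

So $f_{t,i}\le9a_t(1-V_{t,i})$, and the fourth term of (11) has expectation at most $9m\sum_ta_t\,\mathbb Ep_t$.

Adding the four bounds and using $\mathbb Ep_t\le\mathbb E\sqrt{p_t}\le\sqrt{\mathbb P[V_t\ne v]}$ proves (4).

For the adversarial bound, use $\sum_tt^{-1/2}\le2\sqrt T$. The term $b_0=156m^2\Lambda+d$ is absorbed because the regret never exceeds $mT$, and $\min\{mT,b_0\}\le\sqrt{mTb_0}=O(m\sqrt{d\Lambda T})$.

Finally, assume (5) and write $r=\widehat R_T(v^*)$. We may suppose that $r\ge0$. Let $Q=220^2m^2d\Lambda(1+\log T)$. By (4), the Cauchy–Schwarz inequality and (5),
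$$
r\le\sqrt{\frac{Q(r+C)}\Delta}+b_0\le\frac r2+\frac Q{2\Delta}+\sqrt{\frac{QC}\Delta}+b_0.
$$
Hence $r\le Q/\Delta+2\sqrt{QC/\Delta}+2b_0$. Since $\Delta\le m\le d$, we have $b_0=O(Q/\Delta)$, which proves the last claim. ∎

## 5. A Reduction for Arbitrary Stable Forecasters

The method is not tied to FPL. Consider any forecaster that maps past loss vectors to a distribution over $\mathcal S$, whose mean in round $t$ is $q_t$. We feed it the estimates (1) and play one fresh sample from its distribution in each round.

**Theorem 12.** *Suppose that on every input sequence $x_1,x_2,\ldots\in[0,1]^d$, the forecaster is $\gamma$-stable and satisfies $\max_{v}\sum_{t=1}^T(q_t-v)^\top x_t\le B_T$. With Fading Memory at rate $\gamma$, its semi-bandit regret satisfies*
$$
\widehat R_T\le B_T+(d+m)(\gamma T+1).
$$

*Proof.* By stability, the components of $q_t$ decrease by at most $\gamma m$ in total in each round. Since $\|q_T\|_1\le m$, their total increase over the first $T$ rounds is at most $m+\gamma mT$. Therefore, for every $v$,
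$$
\sum_{t=1}^Tq_t^\top\hat\ell_{t-1}\le\sum_{t=1}^Tq_t^\top\hat\ell_t+m+\gamma mT\le v^\top\widehat L_T+B_T+m+\gamma mT.
$$
Take expectations and apply both parts of Lemma 6. ∎

For example, exponential weights over $d$ arms with learning rate $\eta$ is $\eta$-stable and has $B_T\le(\log d)/\eta+\eta T/8$. Running it on faded last observations gives the $O(\sqrt{dT\log d})$ bound of Exp3 (Auer et al., 2002), without ever dividing a loss by a probability.

## 6. Conclusions and Open Problems

A stable learner can use its own future actions in place of resamples. As a result, FPL learns from semi-bandit feedback at its full-information cost. With a random temperature, it also adapts to stochastic losses on any action set.

Our rates are not minimax optimal. On general action sets, the adversarial bound keeps the factor $\sqrt{m\Lambda}$ that separates FPL with GR from the optimum, and the stochastic bound exceeds that of Zimmert et al. (2019) by the square of this factor. On matroids, the bounds of Chen and Honda (2026) are sharper than ours, and it would be interesting to match them with one call per round.

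Another question is whether fading can replace resampling under full-bandit feedback, where Wei (2026) obtained $\sqrt T$ regret for FPL. Our argument uses the fact that one observation overwrites the stored loss of a component, which has no direct analogue in that setting.

## Appendix A. Further Proofs

**Lemma 13.** *Let $Z_0,\dots,Z_d$ be independent standard exponentials. Let $Y$ be the sum of the $m$ largest of $Z_1,\dots,Z_d$, and let $W=Y+Z_0$. Then $\mathbb EY\le m\Lambda$, and $W$ satisfies (8) with $w=8m\Lambda$.*

*Proof.* The bound on $\mathbb EY$ appears in Neu and Bartók (2016). To see it, let $a=\log(d/m)$ and take expectations in $Y\le ma+\sum_{j=1}^d(Z_j-a)_+$.

Summing over all $m$-subsets gives
$$
\mathbb Ee^{W/2}\le\binom dm2^{m+1}\le e^{m\Lambda}4^m\le e^{3m\Lambda}.
$$
The function $x\mapsto x(1+\log(d/x))$ is nondecreasing on $[1,d]$, so $m\Lambda\ge1+\log d$. Therefore
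$$
\mathbb Ee^{(W-w)/2}\le e^{-m\Lambda}\le\frac1{ed}.
$$
Markov's inequality gives the first part of (8). Since $x^3e^{-x/2}$ decreases for $x\ge6$ and $w\ge8$, we have $W^3\mathbb 1\{W>w\}\le w^3e^{(W-w)/2}$. This gives the second part. ∎

**Proof of Proposition 4.** Let $D_t=\widehat L_{t,1}-\widehat L_{t,2}$. Whenever $D_{t-1}\ge0$, we have $q_{t,1}=\frac12e^{-\eta D_{t-1}}$.

If $\eta<16\log T/T$, use the constant loss $(1,0)$. Then $0\le D_{t-1}\le t-1$, so the regret is at least $\frac12\sum_{t=1}^Te^{-\eta(t-1)}=\Omega(T/\log T)$.

Otherwise write $T=8n$. Use the loss $(1,0)$ for $2n$ rounds and $(0,1)$ afterwards. In the first phase, $D_t=0$ until arm 1 is first played. With probability $1-2^{-n}$ this happens within $n$ rounds, and then $D_{2n}\ge n$.

As long as arm 1 is not played in the second phase, its estimate remains 1, so $D_t$ stays at least $n$. The conditional probability of playing arm 1 in that phase is therefore at most $Te^{-\eta n}\le1/T$. The learner's expected loss is at least $6n(1-2^{-n}-1/T)$, while arm 1 loses $2n$. ∎
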